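# Passive Learning of Deterministic Büchi Automata from an Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that turns positive and negative example words into a consistent deterministic Büchi automaton (DBA), and that learns a smallest DBA for every DBA-recognizable language in the limit. If this DBA has $n$ states and the alphabet has $k\ge2$ letters, the characteristic sample consists of $O(kn\log n)$ examples of polynomial length. This number is optimal: every learner, whatever its running time, needs $\Omega(kn\log n)$ examples for some such language. We obtain the same tight bound for history-deterministic co-Büchi automata, and for deterministic parity automata with any fixed number of priorities.

**Keywords and phrases** deterministic Büchi automata, learning in the limit, characteristic samples, synchronizing words

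## 1 Introduction

A passive learner receives a finite sample of words labeled positive or negative, and has to produce an automaton that agrees with the labels. Following Gold [11], it learns a language $L$ in the limit if there is a characteristic sample: a set of examples whose presence makes the learner return a fixed automaton for $L$, no matter which further correctly labeled examples are given. Apart from the running time, the main measure of quality is how much data such a sample has to contain.

For DFAs with $n$ states over $k$ letters, the algorithm RPNI [20] has characteristic samples with $O(kn^2)$ examples. Birkendorf, Böker and Simon [4] learn DFAs from fewer than $kn^2$ smallest counterexamples, and reach $O(kn\log n)$ for DFAs that work on words of one fixed length. Hayashi [13] shows that characteristic samples for DFAs need $\Omega(n\log n)$ examples.

On infinite words, even polynomial bounds are hard to obtain, because a deterministic automaton may need many states for one class of the right congruence of its language. The learners in [3, 5] use polynomial data for languages that need only one state per class. Bohn and Löding [6] give a polynomial-time learner for all DBA languages. Their bound on the characteristic samples is exponential in the number of states per class, and they ask whether polynomial data suffices. Their learner for parity automata [7] also has an exponential bound in general. Löding and Walukiewicz [19] achieve polynomial time and data for history-deterministic co-Büchi automata, which accept the complements of the DBA languages. Their output is nondeterministic, and determinizing such automata can cost exponentially many states [18].

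In this paper we determine, up to a constant factor, how many examples are needed to learn DBAs, and we attain this number in polynomial time. Our learner returns a smallest DBA from $O(kn\log n)$ examples of polynomial length (Theorem 16), and no learner can do with fewer (Theorem 17). In particular, the question of [6] has a positive answer, with a number of examples that is below the classical bound for DFAs. The learner has three steps:

- Infer the right congruence. The learner guesses the labels it needs, and the sample only has to correct the wrong guesses.
- Infer the strongly connected parts in which a run can avoid accepting transitions forever. Each part is learned like a DFA once a word is known that leads to exactly one of its states. Our main technical contribution is a way of finding such words, of polynomial length, from $O(\log n)$ examples per state.
- Select a smallest DBA for the language that has been identified.

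The last step reads the DBA from one example that encodes it. This is a familiar device in learning in the limit, and it spares the learner an NP-hard minimization problem [1]. The code plays no role in identifying the language, and it is used only after it has been checked against the result of the first two steps.

Several ingredients come from earlier work. The structure inferred in the second step consists of the safe components of Abu Radi and Kupferman [2]. Words that single out one state of it correspond to the pointed pairs of [19], the work closest to ours, and to the central sequences of [9]. We use the classification trees of Kearns and Vazirani [16] and analyze them by the smaller-half argument of Hopcroft [14]. Defining a characteristic sample by an idealized run with least answers is a technique used in [12, 5, 6].

Section 2 fixes the notation. Section 3 describes the learner, and Section 4 shows that it is complete. The upper and lower bounds on the number of examples are proved in Section 5. Section 6 treats parity automata, and Section 7 lists some open problems.

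## 2 Preliminaries

Let $\Sigma$ be an ordered alphabet with $k\ge2$ letters, two of which are called $a$ and $b$. The alphabet is part of the input, and constants in $O$-terms do not depend on it. Logarithms are binary, and inside $O$-terms $\log x$ stands for $\log(x+1)$.

An *example* is a pair $(u,v)\in\Sigma^*\times\Sigma^+$. It represents $uv^\omega$ and has length $|u|+|v|$. A *sample* $S=(S_+,S_-)$ consists of finite sets of positive and negative examples, with no $\omega$-word represented in both. We write $\#S$ for the number of examples and $|S|$ for their total length. The sample is *consistent* with $L\subseteq\Sigma^\omega$ if all labels agree with $L$. A *learner* $f$ maps samples to automata, and it is consistent if every $S$ is consistent with $L(f(S))$. A sample $S^L$ consistent with $L$ is *characteristic* for $L$ if $f(S^L)$ accepts $L$ and $f(S)=f(S^L)$ for all $S\supseteq S^L$ consistent with $L$.

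All transition systems (TS) are finite and deterministic, but they may be partial. The size of a TS is its number of states. We write $qw$ for the state reached from $q$ on $w$, and $Vw=\{qw\mid q\in V,\ qw\text{ is defined}\}$ for a set $V$ of states. We let $\mathsf{Safe}(q)=\{w\in\Sigma^*\mid qw\text{ is defined}\}$.

A *deterministic parity automaton* (DPA) with $d$ priorities is a complete TS with an initial state and a priority from $\{0,\dots,d-1\}$ on each transition. It accepts a word if the least priority occurring infinitely often in the run is even. A DBA is a DPA with two priorities, so acceptance is on transitions as in [6]. We use the following standard fact.

> (F) If two states of DPAs of sizes $n$ and $n'$ accept different languages, they disagree on an example of length at most $3nn'$.

To see this, consider the transitions that the product uses infinitely often on a separating word. Choose among them a short closed path that sees the least priority of both automata, and a short path leading to it.

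For a regular $L\subseteq\Sigma^\omega$, let $u\sim_Lv$ if $u^{-1}L=v^{-1}L$. Let $\mathcal T$ be the complete TS whose states are the classes of $\sim_L$. Each reachable state of a DPA for $L$ belongs to one class. A *loop* is a pair $(c,v)$ of a class $c$ and a word $v\in\Sigma^+$ with $cv=c$. It is *positive* if $uv^\omega\in L$ for $u\in c$, and *negative* otherwise.

A *cover* $\mathcal C$ is a disjoint union of strongly connected partial TS, called *components*, each of which has at least one transition. In addition, each state $q$ has a class $[q]$, and $[q\sigma]=[q]\sigma$ whenever $q\sigma$ is defined. We write $\mathcal C_c$ for the set of states of class $c$. Any partial TS with such an assignment of classes can be *trimmed* to a cover by keeping only the transitions and states that lie on cycles.

A loop $(c,v)$ *survives* in $\mathcal C$ if $\mathcal C_cv^j\ne\emptyset$ for all $j$. By the pigeonhole principle, this holds iff $qv^j=q$ for some $q\in\mathcal C_c$ and $j\ge1$. If it fails, then $\mathcal C_cv^j=\emptyset$ for all $j\ge|\mathcal C|$. For states $p,q$ of the same class, possibly in different covers, we have:

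> (S) If $\mathsf{Safe}(p)\subseteq\mathsf{Safe}(q)$, every loop that survives in the component of $p$ survives in the component of $q$.

Indeed, if $pxv^j=px$ for some $j\ge 1$, then $qxv^i$ is defined for all $i$, and $[qx]=[px]$.

A cover is *reduced* if all states $p,q$ of the same class satisfy:

- (R1) If $\mathsf{Safe}(p)=\mathsf{Safe}(q)$, then $p=q$.
- (R2) If $\mathsf{Safe}(p)\subseteq\mathsf{Safe}(q)$, then $p$ and $q$ are in the same component.

These are the conditions "safe-minimal" and "safe-centralized" of [2], where the following lemma is implicit.

**Lemma 1.** *For every cover there is a reduced cover of at most the same size in which the same loops survive. If $L$ is accepted by a DBA with $n$ states, there is a reduced cover of size at most $n$ in which exactly the negative loops survive.*

*Proof.* As long as some $p,q$ violate (R2), delete the component of $p$. By (S), the surviving loops stay the same. Then merge states with the same class and the same set $\mathsf{Safe}$. This equivalence is compatible with the transitions and only relates states of one component. The quotient has the same sets $\mathsf{Safe}$, so it is reduced and has the same surviving loops.

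For the second claim, take the reachable part of the DBA, delete the transitions of priority $0$, and trim. A loop $(c,v)$ is negative iff the DBA has a state of class $c$ that returns to itself on a power of $v$ without seeing priority $0$. This says that the loop survives. Now apply the first claim. ∎

## 3 A Learner for DBAs

We call our learner CoverInf. We first explain the idea, then define the three steps, and then check consistency and running time.

### High-Level Description of the Idea

Let $\mathcal C$ be the cover from Lemma 1. Together with $\mathcal T$ it determines $L$. The *rank* of a loop $(c,e)$ is $|\mathcal C_ce|$. If $\mathcal C_ce=\{q\}$, then a loop $(c,ew)$ is negative iff $qwe$ is defined. This is a property of $w$ that the component of $q$ recognizes as a DFA. So the task is to find loops of rank one.

A larger rank is revealed by a *conflict*: two negative loops $ex$ and $ey$ whose concatenation is positive. From a conflict one can build longer words of smaller rank. But these words contain several copies of $e$. If the rank dropped by only one at a time, their length would grow exponentially, and a single component could cost a linear number of examples.

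We show that each conflict gives one of two things:

- a word that is about $2t$ times as long as $e$, for some $t\ge2$, and whose rank is smaller by a factor of at least $t$; or
- two words that are about twice as long as $e$, and whose ranks add up to at most the rank of $e$.

In the second case the learner cannot tell which word has the smaller rank, so it pursues both. It proceeds in rounds and stops when a quarter of the current words have rank one. Until then the number of words grows geometrically. Hence there are only logarithmically many rounds, and the whole effort can be charged to the states that are discovered at the end.

**Example 2.** Let $L$ contain the words over $\{a_1,a_2,a_3\}$ in which every letter occurs infinitely often. There is one class. The cover has three components $\{q_i\}$, where $q_i$ loops on all letters except $a_i$. The loop $e=a_1$ has rank two. The words $x=a_2$ and $y=a_3$ form a conflict, and the learner continues with $a_1a_2a_1$ and $a_1a_3a_1$. Both have rank one, and they reveal $q_3$ and $q_2$. The negative loop $a_2a_3$ survives in neither of these components and leads to $q_1$. For $k$ letters the cover has $k$ states, whereas the DFA used in the completeness proof of [6] has $2^k$ states.

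### Formal Description of the Learner

The learner accesses the sample only through *lookups*. A lookup has at most two unknown words. It names at most three examples that depend on the unknowns, and it states a condition on the unknowns and on the labels of these examples.

A *solution in $L$* is a choice of the unknowns that satisfies the condition when the labels are given by $L$. A *solution in $S$* is a choice for which the named examples occur in $S$ and satisfy the condition with their labels in $S$. The answer to a lookup is the least solution together with the labels, or "none". Solutions are ordered by total length and then lexicographically. The *cost* of a lookup is $0$ if the answer is "none", and otherwise it is the number of named examples.

In all our lookups the unknowns are factors of the named examples, and the condition can be checked in polynomial time. Hence they can be answered in $S$ in polynomial time. All loops of the algorithms below are executed in some fixed order.

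**Step 1.** We use a procedure Classes that is needed again in Step 2. It is given a set $Y$ of *tests* and a function $\mathsf{out}:\Sigma^*\times Y\to\{0,1\}$, where each value $\mathsf{out}(x,y)$ is determined by the label of one example. Let $x\approx x'$ if $\mathsf{out}(x,y)=\mathsf{out}(x',y)$ for all $y\in Y$.

The procedure maintains a set $X$ of words and a binary tree. The inner nodes carry tests, and the leaves carry the words of $X$. Initially $X=\{\varepsilon\}$ and the tree is a single leaf. The following is repeated.

1. For all $x\in X$ and $\sigma\in\Sigma$, send $x\sigma$ from the root to a leaf, taking the edge $\mathsf{out}(x\sigma,y)$ at a node with test $y$. Let $\delta(x,\sigma)$ be the word at that leaf.
2. For one pair $(x,\sigma)$ after the other, look up a test $y$ with $\mathsf{out}(x\sigma,y)\ne\mathsf{out}(\delta(x,\sigma),y)$, until one is found. If none is found, return $(X,\delta)$.
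3. Add $x\sigma$ to $X$. Replace the leaf $\delta(x,\sigma)$ by a node with test $y$, and attach the leaves $x\sigma$ and $\delta(x,\sigma)$ according to their values under $y$.

In item 1, the value of a word at a node is determined only once and then stored. To determine it, we *guess* the value $g$ that was most recently determined at this node in item 1, or $g=0$ if there is none. We then make a lookup without unknowns for the condition $\mathsf{out}(x\sigma,y)\ne g$. If the answer is "none", we take the value to be $g$, and otherwise $1-g$.

**Lemma 3.** *Suppose that lookups are answered in $L$ and that $\approx$ is a right congruence with $m$ classes. Then Classes adds $m-1$ words to $X$ and returns the TS of $\approx$. The set $X$ consists of one word of length less than $m$ from each class.*

*Proof.* By induction, the values of each word of $X$ lead from the root to its own leaf. So the words of $X$ are pairwise inequivalent, and the word added in item 3 is new. Hence the procedure stops with $|X|\le m$. At that point $x\sigma\approx\delta(x,\sigma)$ for all $x$ and $\sigma$. Since $\approx$ is a right congruence, every word is equivalent to the element of $X$ that it reaches from $\varepsilon$ under $\delta$. The length bound holds because $X$ is prefix-closed. ∎

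In Step 1, the tests are all examples $(u,v)$, and $\mathsf{out}(x,(u,v))=1$ iff $(xu,v)$ is positive. By (F), the relation $\approx$ is then $\sim_L$. We obtain $\mathcal T$ and a representative $r_c$ of each class $c$. From now on, a lookup that refers to a pair $(c,w)$ names the example $(r_c,w)$.

**Step 2.** This step builds a cover $\mathcal H$ by Algorithm 1. Here a loop is called *marked* if it is negative. Section 6 uses the same procedures with a different marking. A *conflict* for a loop $(c,e)$ is a pair $(x,y)$ of words such that $(c,ex)$ and $(c,ey)$ are marked loops and $(c,exey)$ is not marked.

```
Algorithm 1: Construction of the cover H

H := empty cover
while for some class c a lookup finds v such that (c,v) is a
      marked loop that does not survive in H:
    Extend(c, v^(|H|+1))

Extend(c, e0):
    E := the list (e0)
    repeat                                          // one round
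        call Refine(c,e) for each e in E
        if at least |E|/4 calls return a single word: exit the loop
        E := the list of all words in the returned pairs
    for each single word e returned in the last round:
        if H_c e is empty: add Component(c,e) to H

Refine(c, e):
    repeat
        look up a conflict (x,y) for (c,e)
        if there is none: return the single word e
        h := x e y e
        t := the least t >= 1 such that e h^t is not alive
        if t = 1: return the pair (e x e, e y e)
        e := e h^(t-1)
```

A word $w$ is *alive* if a lookup finds $z$ such that $(c,wz)$ is a marked loop. The number $t$ is found by trying the exponents $1,2,4,\dots$ and then bisecting.

The procedure Component$(c,e)$ runs Classes with $Y=\Sigma^*$, where $\mathsf{out}(x,y)=1$ iff $(c,exy)$ is a marked loop. It declares $x\in X$ final if $\mathsf{out}(x,\varepsilon)=1$, which takes one lookup per state. It deletes the states from which no final state is reachable. Then it returns the part of the product with $\mathcal T$ that is reachable from $(\varepsilon,c)$. The class of a state is its second entry.

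**Step 3.** We need to compare an automaton with the result of Step 2. With Section 6 in mind, we do this for DPAs. A sequence $\mathcal H_0,\dots,\mathcal H_d$ of covers *describes* $L$ if

- all loops survive in $\mathcal H_0$, and $\mathcal H_d$ is empty;
- every loop that survives in $\mathcal H_{i+1}$ survives in $\mathcal H_i$; and
- a loop is positive iff its *color*, the largest $i$ such that it survives in $\mathcal H_i$, is even.

**Lemma 4.** *There is a polynomial-time test that, given $\mathcal T$, a sequence of covers describing $L$, and a DPA $\mathcal B$, decides whether $L(\mathcal B)=L$.*

*Proof.* Let $i<d$, and let $j\not\equiv i\pmod 2$ be a priority of $\mathcal B$. Consider the pairs $(s,p)$ of a state of $\mathcal B$ and a state of $\mathcal H_i$ such that $(s,[p])$ is reachable in $\mathcal B\times\mathcal T$. Give $(s,p)$ the class $[p]$, keep the product transitions of priority at least $j$, and trim. Call a closed path in this cover a *witness* if it sees priority $j$ and the loop that it spells does not survive in $\mathcal H_{i+1}$.

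The loop of a witness has color $i$. So a witness, preceded by a word that leads to its first state in $\mathcal B\times\mathcal T$, gives an example on which $\mathcal B$ and $L$ disagree. Conversely, if they disagree, then by (F) they do so on some $uv^\omega$, and we may assume that $u$ and $uv$ reach the same state $(s,c)$ of $\mathcal B\times\mathcal T$. Let $i$ be the color of $(c,v)$, and let $j$ be the least priority on $v$ from $s$. Some power of $v$ fixes a state of class $c$ in $\mathcal H_i$, and this power labels a witness.

Now let $D$ be a component that has a transition of priority $j$. We claim that $D$ contains a witness iff there are no states $r$ of $D$ and $q$ of $\mathcal H_{i+1}$ with $[r]=[q]$ and $\mathsf{Safe}(r)\subseteq\mathsf{Safe}(q)$. If such states exist, there is no witness by (S). Otherwise fix $r$ in $D$, let $V$ be the set of states of class $[r]$ in $\mathcal H_{i+1}$, and start with $w=\varepsilon$. While $Vw$ contains a state $q$, append to $w$ a word from $\mathsf{Safe}(rw)\setminus\mathsf{Safe}(q)$. This decreases $|Vw|$. When $Vw$ is empty, continue through a transition of priority $j$ back to $r$. The result is a witness.

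The condition in the claim consists of polynomially many inclusion tests between deterministic systems. ∎

We encode a DPA with $d$ priorities, states $0,\dots,n-1$ and initial state $0$ as follows. For each state and each letter, write the block $a^sba^{n-1-s}\,a^jba^{d-1-j}$, where $s$ is the target and $j$ the priority of the transition. The resulting word $\langle\mathcal B\rangle$ has length $kn(n+d)$, so smaller automata have shorter codes.

Step 3 is one lookup. Its unknown is a code $\langle\mathcal B\rangle$, and it names the example $(\langle\mathcal B\rangle,a)$, whose label is ignored. The condition is that $\mathcal B$ is a DBA that passes the test of Lemma 4 for the sequence $\mathcal H_0,\mathcal H,\emptyset$, where $\mathcal H_0$ is the trimmed $\mathcal T$.

### Consistency

On input $S$, CoverInf executes the three steps with all lookups answered in $S$, but for at most $(|S|+k)^\gamma$ computation steps. The constant $\gamma$ is fixed in the proof of Theorem 13. For a lookup we count the steps needed to state it and to read its answer. If the execution produces a DBA that is consistent with $S$, this DBA is returned. In all other cases, including the case that some operation is undefined, CoverInf returns a default DBA that accepts exactly the words represented in $S_+$.

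**Theorem 5.** *CoverInf is consistent and runs in polynomial time.*

*Proof.* There are polynomially many lookups, and each is answered in polynomial time. It remains to construct the default DBA. Its states are the residuals of the finite set of positive words, and the transitions into nonempty residuals have priority $0$. Two distinct words of the sample differ within their first $|S|+|S|^2$ letters. So a residual by a longer word is empty or consists of one suffix of a positive word. Hence there are polynomially many residuals, and they can be computed in polynomial time. ∎

## 4 Completeness of the Learning Algorithm

Borrowing a term from [6], we call the execution without time limit in which all lookups are answered in $L$ the *$L$-run*. Let $S^L$ consist of the examples named by its answers, labeled according to $L$. Then $\#S^L$ is at most the total cost of the $L$-run.

**Lemma 6.** *If $S\supseteq S^L$ is consistent with $L$, every lookup of the $L$-run has the same answer in $S$ as in $L$.*

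*Proof.* Every solution in $S$ is a solution in $L$. The least solution in $L$, if it exists, is a solution in $S$. ∎

We therefore answer all lookups in $L$ from now on. Most of this section is about a single call of Extend.

**Definition 7.** *Let $\mathcal C$ be a reduced cover. A call Extend$(c,e_0)$ is* proper *for $\mathcal C$ if*

1. *$\mathcal H$ is, up to isomorphism, a union of components of $\mathcal C$;*
2. *$(c,e_0)$ is a loop with $\mathcal C_ce_0\ne\emptyset$ and $\mathcal H_ce_0=\emptyset$; and*
3. *a loop $(c,w)$ whose word begins with $e_0$ is marked iff it survives in $\mathcal C$.*

Fix a reduced cover $\mathcal C$ and a number $N\ge\max(|\mathcal T|,|\mathcal C|)$, and let $\lambda=2N^3$. We start with a standard construction of synchronizing words.

**Lemma 8.** *For states $q,q'$ in one component of $\mathcal C$, there is a nonempty word $z$ with $|z|\le N^3$, $qz=q'$ and $\mathcal C_{[q]}z=\{q'\}$.*

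*Proof.* We first show that for distinct states $r,p$ of the same class there is $w\in\mathsf{Safe}(r)$ such that $pw$ is undefined or equals $rw$. Otherwise $\mathsf{Safe}(r)\subseteq\mathsf{Safe}(p)$, so $r$ and $p$ are in one component by (R2). Choose $w$ such that $\mathsf{Safe}(rw)$ is maximal under inclusion among the states of this component. Since $\mathsf{Safe}(rw)\subseteq\mathsf{Safe}(pw)$, these sets are equal. Then $rw=pw$ by (R1), a contradiction. A shortest such $w$ visits no pair of distinct states twice, so $|w|\le N(N-1)$.

Start with $z=\varepsilon$. While $\mathcal C_{[q]}z$ contains a state $p\ne qz$, append such a word for $r=qz$ and $p$. The set shrinks each time, and $qz$ remains defined. Finally append a nonempty path of length at most $N$ to $q'$. The total length is at most $N(N-1)^2+N\le N^3$. ∎

Now fix a proper call Extend$(c,e_0)$. In the next three lemmas, $(c,e)$ is a loop whose word begins with $e_0$. We write $\mathsf{rk}(e)=|\mathcal C_ce|$, and $\mathsf{rk}_C(e)=|\mathcal C_ce\cap C|$ for a component $C$. These numbers do not increase when $e$ is extended.

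If $\mathsf{rk}(e)=0$, then $e$ is not alive. If $pe$ is defined for some $p\in\mathcal C_c$, then a path $z$ of length less than $N$ from $pe$ back to $p$ shows that $e$ is alive. So being alive means having positive rank. Moreover, if $\mathcal C_ce=\{q\}$ and $cw=c$, then
$$(c,ew)\text{ is marked}\iff qwe\text{ is defined}\iff qwe=q.\tag{1}$$
This follows from $\mathcal C_c(ew)^je=\{q\}(we)^j$ and the fact that $e$ leads from states of class $c$ only to $q$.

**Lemma 9.** *If $\mathsf{rk}(e)=1$, there is no conflict for $(c,e)$. If $\mathsf{rk}(e)\ge2$, there is a conflict $(x,y)$ with $|x|+|y|\le\lambda$.*

*Proof.* The first claim follows from (1), since $qxe=q$ and $qye=q$ imply $q(xey)e=q$.

For the second claim, let $p=p'e$ and $q=q'e$ be distinct, where $p',q'\in\mathcal C_c$. By (R1) and symmetry, we may assume that $\mathsf{Safe}(p)\setminus\mathsf{Safe}(q)$ contains a word of length at most $N(N-1)$. Extend it to a word $x$ with $px=p'$ and $|x|\le N^2$. Lemma 8 gives $y$ with $qy=q'$ and $\mathcal C_cy=\{q'\}$. Then $p'ex=p'$ and $q'ey=q'$, so both loops survive. On the other hand, $\mathcal C_cyex=\{q\}x=\emptyset$. Hence $\mathcal C_c(exey)^2=\emptyset$. ∎

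The lookup in Refine need not return the conflict that was just constructed. It is therefore essential that the next lemma holds for all conflicts.

**Lemma 10.** *Let $(x,y)$ be any conflict for $(c,e)$, and let $h=xeye$. There is a least $t\ge1$ with $\mathsf{rk}(eh^t)=0$, and the following hold.*

1. *$1\le\mathsf{rk}(eh^{t-1})\le\mathsf{rk}(e)/t$.*
2. *If $t=1$, then $exe$ and $eye$ have positive rank, and every component $C$ satisfies*
$$\mathsf{rk}_C(exe)+\mathsf{rk}_C(eye)\le\mathsf{rk}_C(e).$$

*Proof.* The loops $ex$ and $ey$ survive, so $e$, $exe$ and $eye$ have positive rank. The number $t$ exists because $eh^t=(exey)^te$ and the loop $exey$ does not survive. Let $V=\mathcal C_ce$. The words $xe$ and $ye$, and thus also $h$, act as partial maps from $V$ to $V$.

For item 1, the set $Vh^{t-1}$ is nonempty by the choice of $t$. For each $p\in Vh^{t-1}$ choose $p_0\in V$ with $p_0h^{t-1}=p$. Consider the states $p_0h^j\in V$ for $0\le j<t$. Since $Vh^t=\emptyset$, the word $h$ can be read exactly $t-1-j$ times from $p_0h^j$, and doing so ends in $p$. So the state $p_0h^j$ determines both $j$ and $p$. It follows that $t\,|Vh^{t-1}|\le|V|$.

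For item 2, let $U=V\cap C$. Then $Uxe\subseteq U$, and $ye$ cannot be read from any state of $Uxe$ because $Vh=\emptyset$. Hence $|Uye|\le|U|-|Uxe|$. ∎

**Lemma 11.** *If $\mathcal C_ce=\{q\}$ and $C$ is the component of $q$, then Component$(c,e)$ returns a copy of $C$. Its call of Classes concerns a right congruence with at most $|C|+1$ classes and uses tests of length at most $N$.*

*Proof.* Let $D$ be the set of states in $\mathcal C_c$ from which $e$ can be read. It is a nonempty subset of $C$. By (1), $\mathsf{out}(x,y)=1$ iff $xy$ belongs to $K=\{w\mid qw\in D\}$. So $\approx$ is the Myhill–Nerode congruence of $K$. This language is accepted by $C$ with an added sink, which gives both bounds. By Lemma 3, the procedure finds the minimal DFA of $K$.

Since $C$ is strongly connected, $w^{-1}K$ is nonempty iff $qw$ is defined. In that case $\mathsf{Safe}(qw)$ is the set of prefixes of the words in $w^{-1}K$. So by (R1), for $w,w'\in\mathsf{Safe}(q)$ we have $qw=qw'$ iff $w\approx w'$ and $cw=cw'$. Mapping $qw$ to the product state reached on $w$ is therefore an isomorphism that preserves classes. ∎

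**Lemma 12.** *A proper call Extend$(c,e_0)$ has the following properties.*

1. *It terminates and adds to $\mathcal H$ a nonempty set of components of $\mathcal C$ that were missing, each of them once.*
2. *If these components have $s$ states in total, it calls Refine at most $12s$ times.*
3. *Its answers name only examples of length $O(N^4(|e_0|+N^3))$, and its number of steps is polynomial in $k$, $N$ and $|e_0|$.*

*Proof.* By Lemma 10, every word $e$ held by Refine is a loop of positive rank that begins with $e_0$, and each replacement of $e$ at least halves the rank. So Refine terminates. By Lemma 9, a word that it returns as a single word has rank one. Lemma 10 also shows that in every round and for every component $C$,
$$\sum_{e\in E}\mathsf{rk}_C(e)\le\mathsf{rk}_C(e_0)\le|C|.\tag{2}$$
In particular $|E|\le N$. If a round is not the last one, more than three quarters of its calls return two words. So $|E|$ grows by a factor of more than $3/2$, and $E$ is replaced at most $\log_{3/2}N$ times.

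Let $F$ be the nonempty list of single words of the last round. Inequality (2) also holds for $F$. Each word of $F$ leads into one component. This component was missing from $\mathcal H$ because $\mathcal H_ce_0=\emptyset$. By Lemma 11, the final loop of Extend adds exactly these components, once each. By (2), at most $|C|$ words of $F$ lead into $C$, so $|F|\le s$. The last round makes at most $4|F|$ calls. By the geometric growth, all rounds together make at most three times as many. This proves items 1 and 2.

For item 3, consider the potential
$$\varphi(e)=(|e|+\lambda)\cdot\mathsf{rk}(e)^2.$$
Every conflict that is looked up has $|x|+|y|\le\lambda$ by Lemma 9. Hence
$$|eh^{t-1}|+\lambda\le(2t-1)|e|+t\lambda\le t^2(|e|+\lambda),$$
and by Lemma 10 the replacement of $e$ by $eh^{t-1}$ does not increase $\varphi$. Passing from $e$ to $exe$ or $eye$ at most doubles $\varphi$. Since $2^{\log_{3/2}N}\le N^2$, every word held by Refine satisfies
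$$\varphi(e)\le N^2\varphi(e_0)\le N^4(|e_0|+\lambda).$$
The words $eh^j$ that are tested for being alive have $j\le2t\le2\,\mathsf{rk}(e)$, so their length is at most $5\varphi(e)$. The words $r_c$ and $z$, and the words appended to $e$ in Component, have length $O(N)$. This gives the bound on the examples. The bound on the steps follows, since polynomially many operations are performed on these words. ∎

**Theorem 13.** *Let $L$ be a DBA language whose smallest DBA has $n$ states. Then $S^L$ is a characteristic sample for $L$, and on it CoverInf returns a DBA with $n$ states.*

*Proof.* Let $\mathcal C$ be the cover from Lemma 1, and let $N=\max(|\mathcal T|,|\mathcal C|)\le n$. By Lemma 3, Step 1 of the $L$-run computes $\mathcal T$. By (F), its tests have length at most $3n^2$.

In Step 2, assume inductively that $\mathcal H$ is a union of components of $\mathcal C$. If the lookup for a class $c$ has a solution, then this loop survives in a missing component, which thus has a state of class $c$. Conversely, if a missing component has a state $q$ of class $c$, then Lemma 8 with $q'=q$ gives a solution of length at most $N^3$. So the while loop stops exactly when no component is missing.

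Each call of Extend is proper and has $|e_0|\le N^4$. By Lemma 12, after at most $N$ calls $\mathcal H$ is a copy of $\mathcal C$. Then $\mathcal H_0,\mathcal H,\emptyset$ describes $L$. By Lemma 4, Step 3 returns the DBA for $L$ with the least code, which has $n$ states.

Altogether the $L$-run takes at most $(n+k)^\gamma$ steps for an absolute constant $\gamma$. This is the constant used by CoverInf. Let $S\supseteq S^L$ be consistent with $L$. It contains the example from Step 3, so $|S|\ge n$. By Lemma 6, CoverInf reproduces the $L$-run within its time limit. The resulting DBA is consistent with $S$ and is therefore returned. ∎

The theorem remains true if samples are regarded as sets of $\omega$-words with arbitrary representations. The learner then first adds all representations of its words up to a suitable polynomial length in $|S|+k$. There are polynomially many, because a representation of a given word is determined by the lengths of its two parts.

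## 5 Sample Size

We now bound the cost of the $L$-run. The procedure Classes may need a quadratic number of values, but it guesses most of them correctly.

**Lemma 14.** *In the situation of Lemma 3, Classes has cost at most $3m+2km\log m$.*

*Proof.* There are $m-1$ successful lookups of a test, each of cost two. All other cost is caused by wrong guesses, at one example each.

Suppose that at some node the value $0$ is determined $s_0$ times and the value $1$ is determined $s_1$ times. Apart from the first guess, a guess is wrong only if the value differs from the previous one. Each such change involves an occurrence of the rarer value, and each occurrence is involved in at most two changes. So there are at most $1+2\min(s_0,s_1)$ wrong guesses at this node.

For each of the $m-1$ inner nodes of the final tree, choose a child that has at most half of the leaves below this node, and call it light. Then $\min(s_0,s_1)$ is at most the number of words that are sent to the light child. All words that are sent through the tree belong to the final set $X\Sigma$, which has $km$ elements. Each of them enters at most $\log m$ light children. So there are at most $m-1+2km\log m$ wrong guesses. ∎

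**Lemma 15.** *A proper call of Extend that adds $s$ states to $\mathcal H$ has cost $O(ks\log N)$.*

*Proof.* Consider a call of Refine whose iterations before the last one compute $t_1,\dots,t_\ell\ge2$. By Lemma 10, $t_1\cdots t_\ell\le N$. Iteration $i$ has cost $3$ for the conflict and $O(\log t_i)$ for finding $t_i$. The last iteration has cost at most $3$. So the call has cost $O(\log N)$, and by Lemma 12 all calls together have cost $O(s\log N)$. By Lemmas 11 and 14, adding a component $C$ has cost $O(k|C|\log N)$. ∎

We arrive at the main result.

**Theorem 16.** *CoverInf is a consistent polynomial-time learner that learns a smallest DBA for every DBA language in the limit. If this DBA has $n$ states, the characteristic sample has $O(kn\log n)$ examples. One of them has length $O(kn^2)$, and all others have length $O(n^8)$.*

*Proof.* By Theorems 5 and 13, only the bounds remain to be shown. Let $N\le n$ be as in the proof of Theorem 13. Step 1 has cost $O(kN\log N)$ by Lemma 14. The while loop of Step 2 makes at most $N$ successful lookups. Its calls of Extend add at most $N$ states in total, so by Lemma 15 they have cost $O(kN\log N)$. Step 3 has cost one. Hence
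$$\#S^L=O(kN\log N).\tag{3}$$
The lengths follow from (F), from Lemma 12 with $|e_0|\le N^4$, and from the length of a code. ∎

The matching lower bound adapts known arguments. We count the edges of a hypercube as Kirkpatrick, Simon and Zilles [17] do. The hypercube comes from a shattered set whose size has the order of the VC dimension of DFAs [15]. For DFAs, a bound of $\Omega(n\log n)$ appears in [13].

**Theorem 17.** *Let $k\ge2$ and $n\ge4$. Let $f$ be any learner, computable or not, that has characteristic samples for all languages of DBAs with $n$ states. For one of these languages, every characteristic sample has at least $\frac14(k-1)\,n\,\lfloor\log(n/2)\rfloor$ examples.*

*Proof.* Let $j=\lfloor\log(n/2)\rfloor$ and $Z=\{a^ib^\omega\mid0\le i<j\}$. Choose a prefix-closed set $X$ of $n-2^j\ge n/2$ words, and let $P=X\Sigma\setminus X$. The set $P$ has $(k-1)|X|+1$ words, and none is a prefix of another. So $W=PZ$ consists of $m=|P|\,j\ge(k-1)nj/2$ distinct $\omega$-words.

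Every $L\subseteq W$ is accepted by a DBA whose $n$ states are the words of $X$ and the subsets of $Z$. It starts in $\varepsilon$. On $\sigma$, it moves from $x\in X$ to $x\sigma$ if this word is in $X$, and to $(x\sigma)^{-1}L\subseteq Z$ otherwise. From $Z'\subseteq Z$ it moves to $\sigma^{-1}Z'\subseteq Z$. Only the $b$-loop on $\{b^\omega\}$ has priority $0$.

For each $L\subseteq W$, choose a characteristic sample $R^L$ with as few examples as possible. Suppose that $L$ and $L'$ differ in exactly one word $w$. Then $R^L$ or $R^{L'}$ represents $w$. Otherwise their union would be consistent with both languages, and the output of $f$ on it would have to accept both $L$ and $L'$. There are $m2^{m-1}$ such unordered pairs, and each example of a sample $R^L$ serves at most one of them. So the $2^m$ samples have at least $m/2$ examples on average. ∎

This proof does not depend on the type of automata returned by $f$. After complementation it therefore also applies to the model in the next corollary, for which [19] gives a polynomial bound. A co-Büchi automaton accepts a word if some run eventually uses only transitions that are designated as safe. It is *history-deterministic* if such a run can always be chosen letter by letter.

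**Corollary 18.** *Smallest history-deterministic co-Büchi automata can be learned in the limit in polynomial time from $O(kn'\log n')$ examples of polynomial length, where $n'$ is their number of states. Moreover, if the complement of $L$ has such an automaton with $n'$ states, then CoverInf needs only $O(kn'\log n')$ examples for $L$.*

*Proof.* Let $\mathcal C$ be the reduced cover for $L$ from Lemma 1. Add one state for each class that has none. Declare the transitions of $\mathcal C$ safe, add all other transitions $(p,\sigma,q)$ with $[p]\sigma=[q]$, and start in a state of the class of $\varepsilon$. Call this automaton $\mathcal G$. All its states are reachable. From a state of the class of $u$ it accepts the complement of $u^{-1}L$, because the two regular languages agree on ultimately periodic words.

We use two known results.

- A co-Büchi automaton is history-deterministic if every state has at most one safe transition per letter, and the $\sigma$-successors of every state are exactly the states that accept the $\sigma$-residual of its language [19, Lemma 2.2].
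- Such an automaton is a smallest history-deterministic one if moreover all states are reachable, all safe transitions lie on safe cycles, and (R1) and (R2) hold [2, Section 3.1].

So $\mathcal G$ is a smallest one, and $|\mathcal G|\ge\max(|\mathcal T|,|\mathcal C|)=N$. The second claim follows from (3).

For the first claim, exchange the labels, run Steps 1 and 2, and return $\mathcal G$. The examples of Step 2 have length $O(N^8)$. We have to check that the tests of Step 1 also have length polynomial in $N$.

Let $uv^\omega$ be negative from a class $c$ and positive from a class $c'$. We may assume that $(cu,v)$ and $(c'u,v)$ are loops and that $qv=q$ for some $q\in\mathcal C_{cu}$. Let $D$ be the strongly connected component of $r=(q,c'u)$ in $\mathcal C\times\mathcal T$, with classes given by the second entry. The loop $(c'u,v)$ survives in $D$ but not in $\mathcal C$. By (S), the construction in the proof of Lemma 4 gives a nonempty word $w$ with $rw=r$ and $\mathcal C_{c'u}w=\emptyset$. It appends at most $N$ words, each of which can be chosen of length at most $|D|\cdot N\le N^3$, and then a path back to $r$. Choose $u'$ with $|u'|\le N^2$, $cu'=cu$ and $c'u'=c'u$. Then $(u',w)$ separates $c$ from $c'$ and has length $O(N^4)$.

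Thus Steps 1 and 2 take polynomially many steps in $k$ and $N$. The time limit and the default automaton are handled as before. In place of the code, the characteristic sample contains an arbitrary example of length $N$. ∎

The number $n'$ can be logarithmic in the size $n$ of a smallest DBA, even over a fixed alphabet [18]. For such languages, CoverInf learns a smallest DBA from $O(\log n\log\log n)$ examples.

## 6 Parity Automata

Every regular $\omega$-language is accepted by a DPA. We now learn one cover for each priority. The following lemma is a form of the normalization of Carton and Maceiras [8], and the resulting colors are closely related to the natural colors of Ehlers and Schewe [10]. We say that a positive loop has *parity* $0$ and a negative loop has parity $1$. Parities are compared modulo $2$.

**Lemma 19.** *If $L$ is accepted by a DPA with $n$ states and $d$ priorities, then it is described by covers $\mathcal A_0,\dots,\mathcal A_d$ of size at most $n$ with the following property. If $i\ge1$ and $w$ can be read in $\mathcal A_i$ from a state of class $c$, then there is $x$ with $|x|\le2n$ such that $(c,wx)$ is a loop of parity $i$ that survives in $\mathcal A_i$.*

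*Proof.* Let $\mathcal A_0$ be the trimmed reachable part of the DPA. All loops survive in it. Let $\mathcal A_i$ be the union of the closed paths in $\mathcal A_{i-1}$ whose least priority is congruent to $i$. By induction, all priorities in $\mathcal A_i$ are at least $i$, so $\mathcal A_d$ is empty.

If $(c,v)$ has color $i$, then a power of $v$ labels a closed path in $\mathcal A_i$ from a state of class $c$. This path is not contained in $\mathcal A_{i+1}$, so its least priority is congruent to $i$. Hence the loop has parity $i$, and the covers describe $L$.

For $i\ge1$, the least priority in each component of $\mathcal A_i$ is congruent to $i$, because a transition carrying it lies on one of the defining paths. So we can choose $x$ such that $wx$ passes through this transition and returns to its starting state. ∎

**Theorem 20.** *For every fixed $d\ge2$, there is a consistent polynomial-time learner that learns smallest DPAs with $d$ priorities in the limit. For automata with $n$ states, its characteristic samples have $O(kn\log n)$ examples of polynomial length, and this number is optimal up to a constant factor. The constant and the degrees of the polynomials depend on $d$.*

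*Proof.* Optimality follows from Theorem 17. For the upper bound, we first assume that the learner knows a number $M\ge n$.

Colors refer to the covers from Lemma 19. By Lemma 1, let $\mathcal C_i$ be a reduced cover of size at most $n$ with the same surviving loops as $\mathcal A_i$. After Step 1, let $\mathcal H_0$ be the trimmed $\mathcal T$. For $i=1,\dots,d-1$ we build a copy $\mathcal H_i$ of $\mathcal C_i$, starting from the empty cover.

At level $i$, a loop is *marked* if it has parity $i$ and survives in $\mathcal H_{i-1}$. This can be decided from its label. It means that the color is one of $i,i+2,\dots$. As long as a lookup finds a marked loop $(c,v)$ that does not survive in $\mathcal H_i$, we do the following.

1. As long as a lookup finds $x,y$ such that $(c,v^Mx)$ is a loop of parity $i+1$ and $(c,(v^Mx)^My)$ is a marked loop, replace $v$ by $(v^Mx)^My$.
2. Call Extend$(c,v^M)$ for $\mathcal H_i$.

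*The outer lookup.* A solution survives in a missing component of $\mathcal C_i$, which thus has a state of class $c$. Conversely, let $q$ be a state of class $c$ in a missing component, and take $z$ from Lemma 8 with $q'=q$. The loop $(c,z)$ survives in $\mathcal A_i$, so Lemma 19 extends it to a marked loop. This loop does not survive in $\mathcal H_i$, because $z$ cannot be read there from a state of class $c$. It is a solution of length at most $n^3+2n$.

*Item 1.* Since $M\ge n$, a loop at $c$ that begins with $v^M$ has at most the color of $(c,v)$. The parities alternate, so each replacement lowers the color by at least two. The new loop is marked, so its color is at least $i$.

Suppose that $(c,v)$ has color $j\ge i+2$. Lemma 19, applied to $v^M$ and $\mathcal A_{j-1}$, gives a loop $(c,v^Mx)$ of parity $j-1$. Its color lies between $j-1$ and $j$, so it equals $j-1$. A second application gives a loop $(c,(v^Mx)^My)$ of color $j-2$. Hence the lookup has a solution, with $|x|+|y|\le4n$. It follows that item 1 ends after fewer than $d/2$ replacements, with a loop of color exactly $i$ and length $M^{O(d)}$.

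*Item 2.* The call is proper for $\mathcal C_i$. The word $v^M$ has positive rank because $(c,v)$ has color $i$. It cannot be read in $\mathcal H_i$ from a state of class $c$, because it begins with the $M$-th power of the original $v$. Finally, a loop that begins with $v^M$ has color at most $i$, so it is marked iff it survives in $\mathcal C_i$.

By Lemma 12, each level ends with a copy of $\mathcal C_i$. We let $\mathcal H_d$ be empty, and Step 3 with the test of Lemma 4 then yields a smallest DPA with $d$ priorities. By Lemmas 14 and 15, the total cost is $O(dkn\log n+d^2n)$. The number of steps is $(k+M)^{O(d)}$.

*Removing the assumption on $M$.* We run this procedure in stages for $M=2,4,8,\dots$, using a sufficiently large constant $\beta$ that depends only on $d$. In stage $M$, lookups admit only solutions of length at most $(k+M)^\beta$, and Step 3 admits only automata with at most $M$ states. The stage is abandoned if it fails, exceeds $(k+M)^\beta$ steps, or exceeds cost $\beta kM\log M$. If it produces an automaton $\mathcal B$, we make one unrestricted lookup for an example that $\mathcal B$ classifies wrongly. If there is none, we return $\mathcal B$.

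In the $L$-run, a stage with $M<n$ returns nothing, because no admissible automaton accepts $L$. Its examples have polynomial length, by the restrictions and by (F). The first stage with $M\ge n$ is not affected by the restrictions and returns a smallest DPA. It has $M\le2n$, so the costs of all stages add up to $O(kn\log n)$. Lemma 6, a polynomial time limit and the default automaton now give the learner, as in Theorems 5 and 13. ∎

## 7 Conclusion

The number of examples needed to learn DBAs with $n$ states over $k$ letters in the limit is $\Theta(kn\log n)$, and a polynomial-time learner attains it with examples of polynomial length. So the many language-equivalent states that a DBA may need do not increase the order of this number beyond what is already necessary for finite sets of $\omega$-words.

Three questions remain open here. Our optimality result concerns the number of examples, and we have not determined the best possible total length. For parity automata, our bound on the length of the examples has an exponent that grows with the number of priorities, and we do not know whether the optimal number of examples can be attained without this dependence. Finally, our characteristic samples are defined by least solutions, and we do not know whether they can be computed in polynomial time from a smallest automaton.
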